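# The Optimal $L_0$-Robust Sparse Transform for Every Orthonormal Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to recover the transform $\hat x=Fx$ of an approximately $k$-sparse signal after an adversary overwrites $t$ of its $n$ coordinates. Bafna, Murtagh and Vyas obtained a per-coefficient error of $O(\sqrt{t/n})$ times the $L_2$ norm of the tail. Their result requires that $F$ have entries $O(1/\sqrt n)$ and that $kt/n$ be below a small constant.

We determine the best possible error factor $C^*$ for every orthonormal $F$ and all $k,t$. Whenever $C^*=O(1/\sqrt k)$, we achieve $(1+\epsilon)C^*$ in polynomial time for each fixed $\epsilon$, with no other assumption on $F$. For the Fourier and Hadamard transforms, semidefinite programming achieves the factor $\sqrt{2t/(n-4kt)}$ whenever $4kt<n$. If $2t$ divides $n$, both this factor and this threshold are exactly optimal. We also reach any constant fraction of the threshold in near-linear time.

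## 1 Introduction

An attacker who controls a few pixels of an image can often change the label that a neural network assigns to it. Such an attacker has an *$L_0$ budget*: the number of altered coordinates is limited, but their new values are not. Bafna, Murtagh and Vyas [BMV18] proposed a defense based on the compressibility of images in Fourier-like bases. They showed that Iterative Hard Thresholding (IHT) approximates the large coefficients of a signal under any such attack with a small enough budget.

Their theorem gives a sufficient condition for one algorithm to succeed. In this work we ask what the best estimator can do for a given transform, and whether an efficient algorithm can match it. Our results have the following features.

- **Arbitrary transforms.** Suppose some estimator, however slow, achieves the usual $L_\infty$-$L_2$ guarantee of sparse recovery under $t$ corruptions. Then a polynomial-time algorithm achieves it within a factor $1+\epsilon$ of the optimum. We need no bound on the entries and no small restricted isometry constant.
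- **Exact constants.** For Fourier and Hadamard matrices, the guarantee was known for $kt<n/27$ [DH19]. We prove it for $kt<n/4$, with a constant that cannot be improved.
- **A fast algorithm with a finer error bound.** A variant of IHT works for $4kt\le(1-\delta)n$. Its iteration count does not depend on the size of the corruptions. When the tail is spread out, its error bound is polynomially smaller than that of [BMV18].

Section 2 states the problem and the results, and compares them with earlier work. Section 3 proves the main theorem, and Section 4 analyzes the fast algorithm.

**Notation.** Throughout, $F\in\mathbb C^{n\times n}$ is unitary, $\hat x=Fx$, and $1\le k,t\le n/2$. The norm $\|\cdot\|$ is the $L_2$ norm, and $\delta_j$ is the $j$th standard basis vector. The head $a_{h(k)}$ keeps the $k$ entries of $a$ of largest modulus, and $\sigma_k(a)=\|a-a_{h(k)}\|$ is the norm of the tail. The vector $a_\Omega$ agrees with $a$ on $\Omega$ and vanishes elsewhere. We write $\mathcal M_{k,t}$ for the set of pairs $w=(w_1,w_2)\in\mathbb C^n\times\mathbb C^n$ with $w_1$ $k$-sparse and $w_2$ $t$-sparse. Running times count operations on real numbers, including square roots.

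## 2 Overview

### 2.1 Optimal $L_0$-robust transforms

**Problem Setup:** We observe $y=x+e$, where $x\in\mathbb C^n$ is arbitrary and $e$ is $t$-sparse. We know $F$, $k$ and $t$. We do not know the tail norm $\sigma:=\sigma_k(\hat x)$.

**Problem 2.1 (Main Problem).** Find an estimator $y\mapsto z$ such that, for every $x$ and every $t$-sparse $e$,
$$\|z-\hat x\|_\infty\le C\sigma, \tag{1}$$
with $C$ as small as possible.

Two quantities govern this problem. The first is the least $C^*=C^*(F,k,t)$ such that
$$\|\hat d\|_\infty\le C^*\,\sigma_{2k}(\hat d)\qquad\text{for all $2t$-sparse }d,$$
with $C^*=\infty$ if no finite constant works. The second is
$$\nu=\max_\xi\ \big\|(\text{row $\xi$ of }F)_{h(2t)}\big\|.$$
Always $\nu^2\ge 2t/n$, with equality for Fourier and Hadamard matrices. If all entries of $F$ have modulus at most $\mu$, then $\nu^2\le2t\mu^2$. In that case we write $K=kt\mu^2$.

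**Related Work:** The proof in [BMV18] gives (1) with $C=O(\sqrt{t/n})$ when $\mu=O(1/\sqrt n)$ and $K$ is small. Dhaliwal and Hambrook [DH19] made the constants explicit. They require $K<1/27$ and obtain
$$C=\mu\sqrt{2t}\cdot\frac{\sqrt3\,(1+2\sqrt K)^{1/2}}{1-\sqrt{27K}}.$$
They also treat $K<1/8$, but with an error that grows with $\|e\|$. This is the closest earlier work that we know.

More is known when $\sigma=0$. Uncertainty principles give uniqueness for $K<1/4$ [DS89, SKPB12], and basis pursuit succeeds if $2K+\mu\max(k,t)<1$ [EB02]. For the cyclic Fourier transform, Prony's method lists all exact decompositions with $kt<n/2$ [DL14]. These statements do not give (1) for signals with a tail.

Chen and De [CD19] tolerate many more outliers when the outliers are placed randomly or the signal has extra structure. Sparse Fourier algorithms such as [HIKP12, NSW19, CL26] minimize samples or time for uncorrupted signals.

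**Our Techniques:** Every explanation $y=x+e$ confines $z_\xi$ to a disc around $\hat x_\xi$. Condition (1) asks for a point common to all these discs. Null space conditions like the one defining $C^*$ are known to characterize such guarantees up to a factor of two [CDD09]. We remove this factor with the argument behind Kirszbraun's theorem [Kir34], which has been used before to construct decoders [CDPW22]. The main work is to find the common point efficiently.

For general $F$, we guess a few sampled columns that predict the effect of an unknown sparse vector. This is Maurey's method [Pis81], used algorithmically as in [AKK95, LMM03, Bar15]. Predicting all $n$ coordinates would cost quasi-polynomial time. We instead grow a set of $O(k+t)$ coordinates that barely interacts with the rest of the solution, and predict only on that set. The rest of the solution is never found. A version of Kirszbraun's argument with a separate Lipschitz constant at each point lets us ignore it.

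When $2k\nu^2<1$, the bound on $C^*$ has a low-degree sum-of-squares proof. We turn this proof into an algorithm, as is done in robust statistics [KKM18]. To preserve the constant we maximize a variance, as in the relaxed Chebyshev center of [EBT08].

**Theorem 2.2 (Main Theorem).** *Let $F$ be any unitary matrix, and let $\epsilon,\eta\in(0,1)$.*

1. *An estimator satisfying (1) with a finite constant $C$ exists if and only if $C\ge C^*$.*
2. *Given any $B\ge1+2k(C^*)^2$, a deterministic algorithm running in time $n^{\mathrm{poly}(B/\epsilon)}\log(2/\eta)$ returns $z$ with*
$$\|z-\hat x\|_\infty\le C^*\big((1+\epsilon)\sigma+\eta\|x\|\big).$$
3. *If $2k\nu^2<1$, then $\nu\le C^*\le\nu/\sqrt{1-2k\nu^2}$. In this case a deterministic algorithm running in time polynomial in $n$, $\log\frac1\eta$ and $\log\frac1{1-2k\nu^2}$ returns $z$ with*
$$\|z-\hat x\|_\infty\le\frac{\nu}{\sqrt{1-2k\nu^2}}\,\sigma+\eta\|y\|.$$
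4. *Let $F$ be the Fourier matrix of an abelian group of order $n$, and let $2t$ divide $n$. If $4kt\ge n$, then $C^*=\infty$. Otherwise the factor in part 3 is exactly optimal:*
$$C^*=\sqrt{\frac{2t}{n-4kt}}.$$

For fixed $\epsilon$, part 2 runs in polynomial time whenever $C^*=O(1/\sqrt k)$. This includes the whole range of [BMV18]. It also includes every $F$ with $kt=O(n)$, for any implied constant, for which some estimator attains their $O(\sqrt{t/n})$ factor. Remark 3.9 gives an example with $K>1/4$. The exponent in part 2 is large, and we do not claim that this algorithm is practical.

The theorem of [BMV18] is phrased in terms of the head $\hat x_{h(k)}$. Suppose that $\|z-\hat x\|_\infty\le E$, and that the $k$th and $(k+1)$st largest moduli in $\hat x$ differ by more than $2E$. Then $z$ and $\hat x$ have the same top $k$ positions, which gives both of their conclusions:
$$\|z_{h(k)}-\hat x_{h(k)}\|_\infty\le E,\qquad \|z_{h(k)}-\hat x_{h(k)}\|\le\sqrt k\,E.$$

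Some gap is necessary for this form, although none is stated in [BMV18]. Take a Fourier matrix and $\hat y=(2,\dots,2,1,-1,0,\dots,0)$ with $k-1$ twos. Increasing or decreasing the first sample slightly gives two signals, each one corruption away from $y$. Their tails have norm about 1, and their heads differ by about 1 in $L_\infty$. We therefore work with (1), which is what the proof in [BMV18] establishes before its last thresholding step.

### 2.2 A near-linear time algorithm

Fix $\gamma\in(0,1)$. For a vector $a$, let $\tau$ be its $(s+\lfloor\gamma s\rfloor+1)$st largest modulus, or 0 if there is no such entry. Let $\mathsf S_s(a)$ keep the phase of each $a_j$ and replace its modulus by $(|a_j|-\tau)_+$.

> **Algorithm 1** (Alternating soft thresholding)
>
> Set $w^{[0]}=0$. For $i=0,1,2,\dots$:
> 1. $e^{[i]}\leftarrow \mathsf S_t(y-F^{-1}w^{[i]})$
> 2. $z^{[i]}\leftarrow F(y-e^{[i]})$
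> 3. $w^{[i+1]}\leftarrow \mathsf S_k(z^{[i]})$

Each iteration applies $F$ and $F^{-1}$ once and does $O(n)$ further work. Soft thresholding at an order statistic appears in [Mal09]. Error bounds that involve only the largest correlations with the noise are familiar for hard thresholding [JTK14]. Our contribution is to obtain such a bound up to the sharp threshold.

**Theorem 2.3.** *Let $4K\le1-\delta$ with $\delta\in(0,1)$, and take $\gamma=\delta/3$. Put*
$$\beta=x-F^{-1}\hat x_{h(k)},\qquad \Delta=\|\beta_{h(t)}\|+\sqrt K\,\|\hat\beta_{h(k)}\|\le\tfrac32\sigma .$$
*Then for every $i\ge0$,*
$$\|z^{[i]}-\hat x\|_\infty\le\mu\sqrt t\,\Big(32\,\delta^{-3/2}\Delta+6\,\delta^{-1/2}(1-\delta/2)^i\|x\|\Big).$$

For example, let $\mu=O(1/\sqrt n)$, let $\delta$ be constant, and suppose the entries of $\beta$ and $\hat\beta$ are $O(\sigma/\sqrt n)$. The limiting error is then $O(t/n+kt/n^{3/2})\,\sigma$. For $k,t=\Theta(\sqrt n)$ this is $O(n^{-1/2})\,\sigma$, compared with $O(n^{-1/4})\,\sigma$ in [BMV18, DH19].

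### 2.3 Consequences for defenses

Suppose a classifier reads the coefficients of an image and is constant on the $L_\infty$ ball of radius $E$ around $\hat x$. If $E$ is at least our error bound, then no attack on $t$ pixels changes the label of the corrected image. This holds even if the attacker knows the algorithm. By Theorem 2.2(1), no correction procedure can guarantee a radius that is a smaller multiple of $\sigma$ than $C^*$. Our results are theoretical, and we report no experiments.

## 3 Proof of Main Result

For $w=(w_1,w_2)$, define
$$Aw=F^{-1}w_1+w_2,\qquad Nw=(Fw_2,\,F^{-1}w_1),\qquad R(w)=\|y-Aw\|.$$
The map $N$ is Hermitian and unitary, $A^*A=I+N$, and $\|A\|=\sqrt2$. The true decomposition is $v=(\hat x_{h(k)},e)\in\mathcal M_{k,t}$, and $R(v)=\sigma$. Whenever $B$ appears, it is a finite number with $B\ge1+2k(C^*)^2$.

### 3.1 Stability and intersecting discs

**Lemma 3.1.** *We have $\nu\le C^*\le\sqrt B\,\nu$. If $2k\nu^2<1$, then $C^*\le\nu/\sqrt{1-2k\nu^2}$. Every $w\in\mathcal M_{2k,2t}$ satisfies*
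$$\|Fw_2\|_\infty\le C^*\|Aw\|,\qquad \|w\|\le3\sqrt B\,\|Aw\|. \tag{2}$$

*Proof.* By Cauchy–Schwarz, $\nu$ is the maximum of $\|\hat d\|_\infty$ over $2t$-sparse unit vectors $d$. Since $\sigma_{2k}(\hat d)\le\|d\|$, we get $\nu\le C^*$.

Every $2t$-sparse $d$ satisfies
$$\|d\|^2\le2k\|\hat d\|_\infty^2+\sigma_{2k}(\hat d)^2.$$
Inserting $\|\hat d\|_\infty\le\nu\|d\|$ gives $(1-2k\nu^2)\|d\|^2\le\sigma_{2k}(\hat d)^2$. Inserting the definition of $C^*$ instead gives $\|d\|^2\le B\sigma_{2k}(\hat d)^2$. Combined with $\|\hat d\|_\infty\le\nu\|d\|$, these are the two upper bounds on $C^*$.

Finally, $\sigma_{2k}(Fw_2)\le\|w_1+Fw_2\|=\|Aw\|$. This gives the first part of (2), and also $\|w_2\|\le\sqrt B\|Aw\|$. Hence $\|w_1\|\le\|Aw\|+\|w_2\|\le2\sqrt B\|Aw\|$. ∎

**Lemma 3.2.** *Suppose finitely many $\alpha_j\in\mathbb C$, $b_j\in\mathbb C^n$ and $\lambda_j\ge0$ satisfy*
$$|\alpha_i-\alpha_j|\le\min(\lambda_i,\lambda_j)\,\|b_i-b_j\|\quad\text{for all }i,j.$$
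*Then some $\zeta\in\mathbb C$ satisfies $|\zeta-\alpha_j|\le\lambda_j\|b_j\|$ for all $j$.*

*Proof.* For a probability vector $\pi$, let $\psi(\pi)=\mathrm{Var}_\pi(\alpha)-\sum_j\pi_j\lambda_j^2\|b_j\|^2$. Put $I_s=\{j:\lambda_j^2>s\}$. Then
$$\mathrm{Var}_\pi(\alpha)=\tfrac12\sum_{i,j}\pi_i\pi_j|\alpha_i-\alpha_j|^2\le\int_0^\infty\tfrac12\sum_{i,j\in I_s}\pi_i\pi_j\|b_i-b_j\|^2\,ds .$$
The integrand equals $\pi(I_s)\sum_{I_s}\pi_j\|b_j\|^2-\|\sum_{I_s}\pi_jb_j\|^2$, which is at most $\sum_{I_s}\pi_j\|b_j\|^2$. Integrating gives $\psi(\pi)\le0$.

Let $\pi$ maximize $\psi$, and set $\zeta=\sum_j\pi_j\alpha_j$. For $0<\tau<1$,
$$\psi\big((1-\tau)\pi+\tau\delta_j\big)=(1-\tau)\psi(\pi)+\tau(1-\tau)|\alpha_j-\zeta|^2-\tau\lambda_j^2\|b_j\|^2. \tag{3}$$
This is at most $\psi(\pi)$. Therefore $(1-\tau)|\alpha_j-\zeta|^2\le\lambda_j^2\|b_j\|^2+\psi(\pi)\le\lambda_j^2\|b_j\|^2$. Let $\tau\to0$. ∎

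### 3.2 Isolating a small set of coordinates

Fix $\rho\in(0,1)$ and let $L=\lceil128\rho^{-4}\rceil$. For a positive integer $D$, a subset of the $2n$ coordinates has *width* $D$ if it contains at most $Dk$ coordinates of the first half and at most $Dt$ of the second.

Let $\mathrm{top}(f)$ consist of the positions of the $Lk$ largest entries of $f_1$ and the $Lt$ largest entries of $f_2$. If a half has fewer entries than this, we take all of them. Outside this set, the entries of the two halves are bounded by $\|f_1\|/\sqrt{Lk}$ and $\|f_2\|/\sqrt{Lt}$. So if $w\in\mathcal M_{2k,2t}$ vanishes on $\mathrm{top}(f)$, then
$$|\langle f,w\rangle|\le\sqrt{2/L}\,\|f\|\|w\|\le\tfrac18\rho^2\|f\|\|w\|. \tag{4}$$

**Lemma 3.3 (Sampling).** *There is an explicit set $\mathcal G(D,\rho)$ of $(n/\rho)^{O(DB/\rho^2)}$ vectors with the following property. For every $\Omega$ of width $D$ and every $w\in\mathcal M_{2k,2t}$ with $\|w\|\le1$, some $g\in\mathcal G(D,\rho)$ satisfies $\|(N(w-g))_\Omega\|\le\rho$.*

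*Proof.* Let $\theta=\rho/(3\sqrt{2n})$ and $m=\lceil18DB/\rho^2\rceil$. Let $\mathcal G(D,\rho)$ consist of all $m$-sparse vectors whose entries lie in $\theta(\mathbb Z+\mathrm i\mathbb Z)$ and have modulus at most $2/\theta$.

Delete the entries of $w$ of modulus below $\theta$. This changes $w$ by at most $\rho/3$. If nothing remains, take $g=0$. Otherwise, call the remaining vector $w$ again.

Draw $j$ with probability $|w_j|^2/\|w\|^2$, and set $X=(\|w\|^2/\overline{w_j})\,\delta_j$. Then $\mathbb EX=w$, and
$$\mathbb E\|(NX)_\Omega\|^2\le\sum_{j\in\operatorname{supp}w}\|(N\delta_j)_\Omega\|^2\le Dk\nu^2+2k\cdot D\nu^2\le2DB.$$
The two terms bound the squared entries of a $Dk\times2t$ submatrix and a $2k\times Dt$ submatrix of $F$.

The average $g$ of $m$ independent copies of $X$ therefore has $\mathbb E\|(N(w-g))_\Omega\|^2\le\rho^2/9$. Fix an outcome that meets this bound. Its entries have modulus at most $1/\theta$, and rounding them to the lattice changes $g$ by at most $\rho/3$. ∎

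**Lemma 3.4 (Isolation).** *From a seed set $\Omega_0$ of width $D$, one can list in time $n^{\mathrm{poly}(DB/\rho)}$ supersets of width $D+L^2$ with the following property. For every $w\in\mathcal M_{2k,2t}$ with $\|w\|\le1$, some listed $\Omega$ isolates $w$, meaning that*
$$\|(Nw_{\Omega^c})_\Omega\|\le\rho .$$

*Proof.* A step chooses $g\in\mathcal G(D+L^2,\rho/2)$ and adds $\mathrm{top}\big(N((Ng)_\Omega)\big)$ to the current set $\Omega$. We list all sets reachable from $\Omega_0$ in at most $L$ steps.

Suppose the current $\Omega$ does not isolate $w$. Put $o=w_{\Omega^c}$ and $a=(No)_\Omega$, so that $\rho<\|a\|\le1$. By Lemma 3.3 applied to $o$, some $g$ gives a vector $\tilde a=(Ng)_\Omega$ with $\|\tilde a-a\|\le\rho/2$. Then $\|N\tilde a\|\le2$, and
$$\operatorname{Re}\langle N\tilde a,o\rangle=\operatorname{Re}\langle\tilde a,a\rangle\ge\|a\|(\|a\|-\rho/2)\ge\rho^2/2.$$
Let $\Lambda=\mathrm{top}(N\tilde a)$. By (4), the coordinates outside $\Lambda$ contribute at most $\rho^2/4$ to the left side. Hence $\|o_\Lambda\|\ge\rho^2/8$.

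This step lowers $\|w_{\Omega^c}\|^2$ by at least $\rho^4/64$. That cannot happen $L$ times, so some listed set isolates $w$. ∎

Let $u\in\mathcal M_{k,t}$ be a current estimate, and define a set of width $L+1$ by
$$\mathrm{seed}(u)=\operatorname{supp}u\ \cup\ \mathrm{top}\big(A^*(y-Au)\big).$$
Suppose that $R(u)\le1$, that $\|v-u\|\le1$, and that $\Omega\supseteq\mathrm{seed}(u)$ isolates $v-u$. Put $o=v_{\Omega^c}=(v-u)_{\Omega^c}$. Since $v_\Omega-u$ is supported on $\Omega$,
$$\langle y-Av_\Omega,Ao\rangle=\langle A^*(y-Au),o\rangle-\langle v_\Omega-u,(No)_\Omega\rangle.$$
The first term has modulus at most $\rho$ by (4), and the second by isolation. Expanding $\sigma^2=\|(y-Av_\Omega)-Ao\|^2$ gives
$$R(v_\Omega)^2+\|Av_{\Omega^c}\|^2\le\sigma^2+4\rho. \tag{5}$$

We next optimize within $\Omega$. Fix a frequency $\xi$, and for $\kappa\in\mathbb C$ define
$$\ell(w)=(Fw_2)_\xi/\nu,\qquad J_\kappa(w)=R(w)^2-2\operatorname{Re}\big(\bar\kappa\,\ell(w)\big).$$

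**Lemma 3.5 (Local list).** *Let $u\in\mathcal M_{k,t}$ with $R(u)\le1$, and let $\Omega\supseteq\operatorname{supp}u$ have width $D$. In time $n^{\mathrm{poly}(DB/\rho)}$ one can compute a list $\mathcal L(\Omega,\kappa)\subseteq\mathcal M_{k,t}$ of vectors supported on $\Omega$ with the following property. For every $p\in\mathcal M_{k,t}$ supported on $\Omega$ with $\|p-u\|\le1$, some listed $q$ has no more nonzero entries than $p$ in either half, and*
$$J_\kappa(q)\le J_\kappa(p)+14\rho.$$

*Proof.* Let $S$ and $T$ be the two halves of $\Omega$. For each $0\le k'\le k$, $0\le t'\le t$ and $g\in\mathcal G(D,\rho)$, set
$$\tilde c=\big(F(y-u_2-g_2)\big)_S,\qquad q_1=\tilde c_{h(k')},\qquad q_2=\Big(\big(y-F^{-1}q_1+\tfrac\kappa\nu F^{-1}\delta_\xi\big)_T\Big)_{h(t')}.$$
Completing the square shows that $q_2$ minimizes $J_\kappa(q_1,\cdot)$ over $t'$-sparse vectors supported on $T$.

Given $p$, let $k'$ and $t'$ be the sizes of the supports of its halves. Take $g$ from Lemma 3.3 applied to $p-u$. Let $c=F(y-p_2)$ and $c'=\tilde c+c_{S^c}$, so that $\|c-c'\|\le\rho$. Among $k'$-sparse vectors supported on $S$, the vector $q_1$ is closest to $c'$. Therefore
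$$R(q_1,p_2)=\|c-q_1\|\le\|c'-q_1\|+\rho\le\|c'-p_1\|+\rho\le R(p)+2\rho.$$
We have $R(p)\le1+\sqrt2$, and $\ell$ depends only on the second half. It follows that $J_\kappa(q)\le J_\kappa(q_1,p_2)\le J_\kappa(p)+14\rho$. ∎

### 3.3 Approaching the optimal constant

The algorithm for part 2 has two stages. The first finds a decomposition whose residual is comparable to $\sigma$. The problem is homogeneous, so we may rescale $y$ and $u$ together, with $v$ and $\sigma$ rescaled accordingly.

**Lemma 3.6.** *In time $n^{\mathrm{poly}(B)}\log(2/\eta)$ one can find $u\in\mathcal M_{k,t}$ with $R(u)\le2\sigma+\eta\|x\|$.*

*Proof.* Start with $u=(0,y_{h(t)})$, which has $R(u)\le\|y-e\|=\|x\|$. Stop if ever $R(u)=0$.

In each round, rescale so that $R(u)=1/(6\sqrt B)$, and take $\rho=1/(2592B)$. Apply Lemma 3.4 to $\mathrm{seed}(u)$, and form $\mathcal L(\Omega,0)$ for every listed $\Omega$. Let $u^+$ minimize $R$ over $u$ and all these lists. We claim that
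$$R(u^+)^2\le\sigma^2+R(u)^2/4.$$
This is clear if $R(u)\le\sigma$. Otherwise (2) gives $\|v-u\|\le3\sqrt B\,(\sigma+R(u))\le1$, so some listed $\Omega$ isolates $v-u$. Lemma 3.5 with $p=v_\Omega$, together with (5), gives
$$R(u^+)^2\le\sigma^2+18\rho=\sigma^2+R(u)^2/4.$$
After $i$ rounds, $R(u)^2\le\frac43\sigma^2+4^{-i}\|x\|^2$ in the original scale. Take $i=\lceil\log_2(1/\eta)\rceil$. ∎

By (2), the estimate $F(y-u_2)$ is already within a constant factor of optimal. The second stage reduces that factor to $1+\epsilon$.

**Lemma 3.7.** *Given $u\in\mathcal M_{k,t}$, a frequency $\xi$ and $\epsilon\in(0,1)$, one can compute in time $n^{\mathrm{poly}(B/\epsilon)}$ a number that differs from $\hat e_\xi$ by at most*
$$C^*\big(\sigma+2\epsilon\max\{\sigma,R(u)\}\big).$$

*Proof.* If $R(u)=0$, return $(Fu_2)_\xi$ and apply (2). Otherwise rescale so that $R(u)=\epsilon/(6\sqrt B)$. Let $\rho=c_0\epsilon^4/B^2$ for a small absolute constant $c_0$, and let $H=\lceil\rho^{-3}\rceil$. Fix a $\rho$-net of the unit disc with $O(\rho^{-2})$ points.

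> **Algorithm 2** (Refining one coefficient)
>
> Let $\mathcal O_1$ be the list obtained from $\mathrm{seed}(u)$ by Lemma 3.4. For $i=1,\dots,H$:
> 1. Let $\mathcal V_i$ consist of $u$ and all vectors in the lists $\mathcal L(\Omega,\kappa)$, for $\Omega\in\mathcal O_i$ and $\kappa$ in the net. If $\mathcal V_i=\{u\}$, add any other vector of $\mathcal M_{k,t}$.
> 2. For $q\in\mathcal V_i$, let $\lambda(q)$ be the maximum of $|\ell(q-q')|/\|A(q-q')\|$ over $q'\in\mathcal V_i\setminus\{q\}$. Call one maximizer the *partner* of $q$.
> 3. Find $\zeta_i$ with $|\zeta_i-\ell(q)|\le\lambda(q)R(q)$ for all $q\in\mathcal V_i$.
> 4. For each $\Omega\in\mathcal O_i$ and each $q$ in one of its lists, apply Lemma 3.4 to $\Omega\cup\operatorname{supp}q'$, where $q'$ is the partner of $q$. Collect the resulting sets in $\mathcal O_{i+1}$.
>
> Return $\frac\nu H\sum_i\zeta_i$.

The denominators in step 2 are nonzero by (2). The point $\zeta_i$ exists by Lemma 3.2, applied with $\alpha_q=\ell(q)$ and $b_q=y-Aq$. It can be found by testing the centers of the discs and the pairwise intersections of their boundaries.

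Each level adds at most $L^2+1$ to the widths, so all widths are $\mathrm{poly}(B/\epsilon)$. Each level therefore multiplies the number of sets by $n^{\mathrm{poly}(B/\epsilon)}$. This proves the time bound.

*A crude bound.* Let $\Gamma=C^*/\nu\in[1,\sqrt B]$. By (2), $|\ell(w)|\le\Gamma\|Aw\|$ on $\mathcal M_{2k,2t}$, so $\lambda(u)\le\Gamma$. At every level we thus have
$$|\ell(v)-\zeta_i|\le|\ell(v-u)|+|\ell(u)-\zeta_i|\le\Gamma\big(\sigma+2R(u)\big). \tag{6}$$
Since $\hat e_\xi=\nu\ell(v)$, this proves the lemma when $R(u)\le\epsilon\sigma$. From now on assume $\sigma<R(u)/\epsilon=1/(6\sqrt B)$. Then $\|v-u\|\le1$ by (2).

*A chain of isolating sets.* Choose $\Omega_1\in\mathcal O_1$ isolating $v-u$. Given $\Omega_i\in\mathcal O_i$, put
$$p=v_{\Omega_i},\qquad o_i=v_{\Omega_i^c},\qquad\kappa^*=(\ell(v)-\zeta_i)/\Gamma^2.$$
By (6), $\Gamma|\kappa^*|\le1/2$. Choose $\kappa$ in the net with $|\kappa-\kappa^*|\le\rho$, so that $\Gamma|\kappa|\le1$.

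Let $q\in\mathcal L(\Omega_i,\kappa)$ be the vector that Lemma 3.5 provides for $p$, and let $q'$ be its partner. Choose $\Omega_{i+1}\in\mathcal O_{i+1}$ that contains $\Omega_i\cup\operatorname{supp}q'$ and isolates $v-u$.

Call level $i$ *good* if $\|o_i-o_{i+1}\|\le\rho$. These differences are restrictions of $v-u$ to disjoint sets, so at most $\rho^{-2}$ levels are not good.

*The error at a good level.* Write $o=o_i$. From $J_\kappa(q)\le J_\kappa(p)+14\rho$ and $\Gamma|\kappa|\le1$ we get
$$R(q)^2\le R(p)^2+2\big(R(q)+R(p)\big)+14\rho.$$
Since $R(p)\le1+\sqrt2$, this gives $R(q)=O(1)$.

Let $w$ be a scalar multiple of $q-q'$ with $\|Aw\|=R(q)$, so that $|\ell(w)|=\lambda(q)R(q)$. Choose its phase so that $|\ell(w+o)|=|\ell(w)|+|\ell(o)|$.

In each half, $q$ has no more nonzero entries than $p$, and $p+o=v$. So $\operatorname{supp}q\cup\operatorname{supp}o$ has width 1, and $w+o\in\mathcal M_{2k,2t}$. Step 3 now gives
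$$|\ell(q+o)-\zeta_i|\le\lambda(q)R(q)+|\ell(o)|=|\ell(w+o)|\le\Gamma\|A(w+o)\|. \tag{7}$$

The vector $w$ is supported on $\Omega_{i+1}$, and $\|w\|\le3\sqrt B\,R(q)$ by (2). Since $\Omega_{i+1}$ isolates $v-u$ and the level is good,
$$|\langle Aw,Ao\rangle|\le|\langle w,No_{i+1}\rangle|+2\|w\|\,\|o-o_{i+1}\|\le3\rho\|w\|=O(\sqrt B\rho).$$
Every $X\in\mathbb C$ satisfies $2\operatorname{Re}(\bar\kappa X)-\Gamma^2|\kappa|^2\le|X|^2/\Gamma^2$. Hence (7) yields
$$2\operatorname{Re}\big(\bar\kappa(\ell(q+o)-\zeta_i)\big)-\Gamma^2|\kappa|^2\le R(q)^2+\|Ao\|^2+O(\sqrt B\rho).$$
The inequality $J_\kappa(q)\le J_\kappa(p)+14\rho$ lets us replace $q$ by $p$ on both sides. By (5), we obtain
$$2\operatorname{Re}\big(\bar\kappa(\ell(v)-\zeta_i)\big)-\Gamma^2|\kappa|^2\le\sigma^2+O(\sqrt B\rho).$$
The left side equals $\Gamma^2(|\kappa^*|^2-|\kappa-\kappa^*|^2)$. For $c_0$ small enough, it follows that
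$$|\ell(v)-\zeta_i|^2/\Gamma^2\le\sigma^2+O(B\rho)\le\sigma^2+\epsilon^2R(u)^2.$$

*Averaging.* Each good level has error at most $\Gamma(\sigma+\epsilon R(u))$. The other levels form a fraction at most $\rho\le\epsilon/2$, and they satisfy (6). So the average of the $\zeta_i$ is within $\Gamma(\sigma+2\epsilon R(u))$ of $\ell(v)$. Multiplying by $\nu$ completes the proof. ∎

### 3.4 The semidefinite program

**Lemma 3.8.** *Let $2k\nu^2<1$ and $C=\nu/\sqrt{1-2k\nu^2}$. Within the time bound of Theorem 2.2(3), one can compute $z$ with $\|z-\hat x\|_\infty\le C\sigma+\eta\|y\|$.*

*Proof.* If $y=0$, then $x$ is $t$-sparse and $z=0$ works by Lemma 3.1. Otherwise rescale so that $\|y\|=1$.

Introduce real variables $a_j,s_\xi$ and complex variables $f_j$, each of the latter counted as two real variables. Impose the constraints
$$a_j^2=a_j,\qquad s_\xi^2=s_\xi,\qquad\sum_ja_j=t,\qquad\sum_\xi s_\xi=k,\qquad(1-a_j)f_j=0. \tag{8}$$
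Put $X=F(y-f)$ and $b_\xi=(1-s_\xi)X_\xi$. Every explanation $y=x+e$ gives a solution of (8) with $f=e$, $X=\hat x$ and $\|b\|=\sigma$.

*A sum-of-squares inequality.* Take a second, primed copy of the variables. Write $P\preceq Q$ if $Q-P$ is a sum of squares plus multiples of the constraints, with every term of degree at most 6 in each copy. Define
$$d=f'-f,\qquad U_j=1-(1-a_j)(1-a'_j),\qquad V_\xi=1-(1-s_\xi)(1-s'_\xi).$$
Then $\hat d=X-X'$. Modulo the constraints, $U_j$, $V_\xi$ and their complements equal their own squares, and $U_jd_j=d_j$. Likewise,
$$2t-\sum_jU_j=\sum_j(a_ja'_j)^2,\qquad2k-\sum_\xi V_\xi=\sum_\xi(s_\xi s'_\xi)^2.$$

Fix $\xi$, and let $c_j=|F_{\xi j}|^2$. Let $T$ index the $2t$ largest $c_j$, and let $\theta=\min_{j\in T}c_j$. The identity
$$\sum_{j\in T}c_j-\sum_jc_jU_j=\theta\Big(2t-\sum_jU_j\Big)+\sum_{j\in T}(c_j-\theta)(1-U_j)+\sum_{j\notin T}(\theta-c_j)U_j$$
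shows that $\sum_jc_jU_j^2\preceq\nu^2$. Lagrange's identity, applied to $\sum_j(F_{\xi j}U_j)d_j$, then gives
$$|\hat d_\xi|^2\preceq\nu^2\|d\|^2, \tag{9}$$
using degree at most 4 in each copy. Multiplying by $V_\xi^2$ and summing over $\xi$ gives
$$\sum_\xi V_\xi|\hat d_\xi|^2\preceq2k\nu^2\|d\|^2.$$
Modulo the constraints we also have $(1-V_\xi)\hat d_\xi=(1-V_\xi)(b_\xi-b'_\xi)$, so
$$\sum_\xi(1-V_\xi)|\hat d_\xi|^2\preceq\|b-b'\|^2.$$
Adding the last two bounds yields $(1-2k\nu^2)\|d\|^2\preceq\|b-b'\|^2$. By (9),
$$|X_\xi-X'_\xi|^2\preceq C^2\|b-b'\|^2. \tag{10}$$

*The algorithm.* Let $M=6C/\nu^3\ge1$, and let $\omega>0$ be small. Let $\mathcal K$ be the set of real linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most 6, in one copy of the variables, such that:

- $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}$ vanishes on multiples of the constraints (8);
- every monomial has value at most $2M^6$ in modulus;
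- the moment matrix, indexed by monomials of degree at most 3, has all eigenvalues at least $-\omega$.

We extend these functionals to complex coefficients by linearity. The set $\mathcal K$ is compact and convex. It contains the evaluation at every solution with $\|f\|\le M$. Within the affine space given by the first condition, it also contains a ball of radius $\omega/\mathrm{poly}(n)$ around each such evaluation, including the known ones with $f=0$.

For each $\xi$, the ellipsoid method [GLS88] therefore finds, in time $\mathrm{poly}(n,\log(M/\omega))$, a point of $\mathcal K$ that maximizes the concave function
$$\psi(\tilde{\mathbb E})=\tilde{\mathbb E}|X_\xi|^2-|\tilde{\mathbb E}X_\xi|^2-C^2\,\tilde{\mathbb E}\|b\|^2$$
to within $\omega$. We return $z_\xi=\tilde{\mathbb E}X_\xi$.

*Analysis.* Below, $\Pi$ denotes quantities bounded by a fixed polynomial in $n$ and $M$. Apply the product functional $\tilde{\mathbb E}\otimes\tilde{\mathbb E}$ to (10). Its moment matrix is a Kronecker square, so its eigenvalues are at least $-\omega\Pi$. The coefficient vectors of the squares used in (10) have total squared norm at most $\Pi$. After dividing by 2, we obtain
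$$\tilde{\mathbb E}|X_\xi|^2-|\tilde{\mathbb E}X_\xi|^2\le C^2\big(\tilde{\mathbb E}\|b\|^2-\|\tilde{\mathbb E}b\|^2\big)+\omega\Pi.$$
Thus $\psi\le\omega\Pi$ on $\mathcal K$.

Suppose first that $\|e\|\le M$. Mix $\tilde{\mathbb E}$ with the evaluation at the true solution, giving the latter weight $\tau=\sqrt\omega$. The computation in (3) and near-optimality give
$$(1-\tau)|\hat x_\xi-z_\xi|^2\le C^2\sigma^2+\psi(\tilde{\mathbb E})+\omega/\tau.$$
Since $|\hat x_\xi-z_\xi|\le\Pi$, this implies $|\hat x_\xi-z_\xi|^2\le C^2\sigma^2+\sqrt\omega\,\Pi$. Taking $\omega=\eta^4/\mathrm{poly}(n,M)$ proves the required bound.

Now suppose that $\|e\|>M$. The case just proved, applied to the explanation $y=y+0$, gives $|z_\xi-\hat y_\xi|\le C+\eta$. Hence
$$|z_\xi-\hat x_\xi|\le C+\eta+\nu\|e\|.$$
On the other hand, $\sigma\ge\sigma_k(\hat e)-1\ge\sqrt{1-k\nu^2}\,\|e\|-1$. Also $C\sqrt{1-k\nu^2}\ge\nu\sqrt{1+k\nu^2}\ge\nu(1+\nu^2/3)$. Therefore
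$$C\sigma\ge\nu\|e\|+\nu^3M/3-C=\nu\|e\|+C,$$
and the bound holds in this case too. ∎

### 3.5 Combining the lemmas

*Proof of the main theorem.*

**Part 1.** Suppose an estimator satisfies (1), and let $d$ be $2t$-sparse. Write $d=e'-e$ with $e,e'$ $t$-sparse. Write $\hat d=a-a'+r$ with $a,a'$ $k$-sparse and $\|r\|=\sigma_{2k}(\hat d)$.

The signals $x'=F^{-1}a'$ and $x=x'+d$ satisfy $x+e=x'+e'$. Since $\hat x'$ has no tail, the estimator must return $\hat x'$ on this input. Applying (1) to $\hat x=a+r$ gives $\|\hat d\|_\infty\le C\|r\|$. Hence $C\ge C^*$.

Conversely, let $C^*<\infty$, and fix $y$ and $\xi$. For each $x$ with $y-x$ $t$-sparse, put $b_x=\hat x-\hat x_{h(k)}$. Any two such signals satisfy
$$|\hat x_\xi-\hat x'_\xi|\le C^*\sigma_{2k}(\hat x-\hat x')\le C^*\|b_x-b_{x'}\|.$$
By Lemma 3.2, any finitely many of the closed discs with center $\hat x_\xi$ and radius $C^*\|b_x\|$ have a common point. By compactness all of them do, and we take $z_\xi$ to be such a point.

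**Part 2.** Compute $u$ by Lemma 3.6. For each $\xi$, apply Lemma 3.7 with $\epsilon/4$, and subtract the result from $\hat y_\xi$. The error is at most $C^*\big(\sigma+\frac\epsilon2(2\sigma+\eta\|x\|)\big)$.

**Part 3.** This follows from Lemmas 3.1 and 3.8.

**Part 4.** The group has a subgroup of order $2t$. Let $d$ be its indicator vector. Then $\hat d$ has exactly $n/(2t)$ nonzero entries, all of the same modulus. If $n/(2t)\le2k$, then $C^*=\infty$. Otherwise
$$C^*\ge\Big(\frac n{2t}-2k\Big)^{-1/2}=\sqrt{\frac{2t}{n-4kt}}.$$
This matches part 3, because $\nu^2=2t/n$. ∎

**Remark 3.9.** Part 2 applies in cases where part 3 does not. Let $F$ be the Fourier matrix of prime order $n$, with $k,t\le n/4$ and $kt\le0.3n$.

For $Z\subseteq\mathbb Z_n$, let $\mathcal E(Z)$ count the solutions of $z_1+z_2=z_3+z_4$ in $Z$. Among sets of a given size, intervals maximize this count [Lev01]. So $\mathcal E(Z)\le(2|Z|^3+|Z|)/3\le\frac34|Z|^3$ for $2\le|Z|\le n/2$.

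Let $W$ be the submatrix of $F$ on a set $S$ of $2k$ rows and a set $T$ of $2t$ columns. Cauchy–Schwarz gives
$$\|W\|^4\le\operatorname{tr}\big((W^*W)^2\big)=\frac1{n^2}\sum_a|T\cap(T+a)|\,\Big|\sum_{\xi\in S}e^{2\pi\mathrm ia\xi/n}\Big|^2\le\sqrt{\frac{\mathcal E(S)\mathcal E(T)}{n^3}}\le\tfrac34(1.2)^{3/2}<0.986.$$
Thus $\sigma_{2k}(\hat d)\ge\|d\|/12$ for every $2t$-sparse $d$. It follows that $C^*\le12\sqrt{2t/n}$, and we may take $B=O(1)$.

## 4 Analysis of the Fast Algorithm

The threshold $1/4$ comes from the factor $2+\gamma$ in the following lemma, which is applied twice per iteration.

**Lemma 4.1.** *If $a$ is $s$-sparse, then for all vectors $b,b'$,*
$$\|\mathsf S_s(a+b+b')-a\|_1\le(2+\gamma)s\|b\|_\infty+3\sqrt{s/\gamma}\,\|b'_{h(s)}\|.$$

*Proof.* Let $m=\lfloor\gamma s\rfloor$, so that $\gamma s<m+1\le s$. Let $c=b+b'$, and let $c^*_1\ge c^*_2\ge\cdots$ be its sorted moduli, padded with zeros.

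If $\tau>0$, at least $m+1$ of the $s+m+1$ largest entries of $a+c$ lie outside the support of $a$. Hence $\tau\le c^*_{m+1}$ in all cases.

On the support of $a$, the error in coordinate $j$ is at most $|c_j|+\tau$. Elsewhere it equals $(|c_j|-\tau)_+$, and it is nonzero for at most $s+m$ indices. The total error is therefore at most
$$\sum_{j\le s}c^*_j+\sum_{j\le s+m}\max(c^*_j,\tau)\le\sum_{j\le s}c^*_j+\sum_{j\le m}c^*_j+s\,c^*_{m+1}.$$
Each $c^*_j$ is at most $\|b\|_\infty$ plus the $j$th largest modulus in $b'$. The terms from $b$ sum to $(2s+m)\|b\|_\infty$. Those from $b'$ sum to at most $\big(2\sqrt s+s/\sqrt{m+1}\big)\|b'_{h(s)}\|$. ∎

*Proof of Theorem 2.3.* Put $w=\hat x_{h(k)}$, $E_i=\|e^{[i]}-e\|_1$ and $W_i=\|w^{[i]}-w\|_1$. The inputs to the two thresholding steps are
$$y-F^{-1}w^{[i]}=e+F^{-1}(w-w^{[i]})+\beta,\qquad z^{[i]}=w+F(e-e^{[i]})+\hat\beta.$$
Both $F$ and $F^{-1}$ map $L_1$ to $L_\infty$ with norm at most $\mu$. Lemma 4.1 gives
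$$E_i\le(2+\gamma)t\mu W_i+3\sqrt{t/\gamma}\,\|\beta_{h(t)}\|,\qquad W_{i+1}\le(2+\gamma)k\mu E_i+3\sqrt{k/\gamma}\,\|\hat\beta_{h(k)}\|.$$
Since $(2+\gamma)^2K\le(1+\delta/6)^2(1-\delta)\le1-\delta/2$, these combine to
$$E_{i+1}\le(1-\delta/2)E_i+9\sqrt{t/\gamma}\,\Delta.$$
Lemma 4.1 with $a=e$, $b=0$ and $b'=x$ gives $E_0\le3\sqrt{t/\gamma}\,\|x\|$. Summing the geometric series, with $\gamma=\delta/3$, gives
$$E_i\le\sqrt t\,\Big(18\sqrt3\,\delta^{-3/2}\Delta+3\sqrt3\,\delta^{-1/2}(1-\delta/2)^i\|x\|\Big).$$
Finally, $\|z^{[i]}-\hat x\|_\infty=\|F(e-e^{[i]})\|_\infty\le\mu E_i$. ∎
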